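# ITERATIVELY CONSTRUCTED FSAI PRECONDITIONERS: SHARP SPECTRAL BOUNDS FOR H-MATRICES AND A DIAGONAL CORRECTION FOR THE GENERAL CASE

Claude

*Autonomous unpublished manuscript*

Let $G$ be the factorized sparse approximate inverse (FSAI) preconditioner of a symmetric positive-definite matrix, and let $H$ be obtained by solving the local systems inexactly. Yeremin, Kolotilina, and Nikishin estimated the resulting loss in two averaged functionals and asked for a nontrivial bound on $\|I-HG^{-1}\|_2$. We obtain such a bound for H-matrices and, more generally, for matrices whose comparison matrix is locally positive definite and only slightly indefinite globally. The bound controls every eigenvalue, involves neither the order nor the condition number of the matrix, and is sharp up to an absolute factor. For general positive-definite matrices no such bound exists, but a diagonal correction of $H^TH$ gives a similar guarantee for the condition number. Bibliography: 15 titles.

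## 1. Introduction

The FSAI preconditioner [9, 11] of an $n\times n$ symmetric positive-definite (SPD) matrix $A=L_AL_A^T$ is a sparse lower triangular matrix $G\approx L_A^{-1}$. Its rows are found from independent local linear systems. Yeremin, Kolotilina, and Nikishin [15] studied the approximation $H^{(k)}$ produced by $k$ steps of the preconditioned conjugate gradient (PCG) method on each of these systems. Their main results [15, Theorems 3.2 and 3.4] are

$$
\|I-H^{(k)}L_A\|_F^2\le\|I-GL_A\|_F^2+\sum_i\eta_i^{(k)}g_{ii}\ell_{ii},\qquad
\frac{\beta(H^{(k)}AH^{(k)T})}{\beta(GAG^T)}\le1+\eta_k. \tag{1.1}
$$

Here $L_A=(\ell_{ij})$, and $\beta(X)=n^{-1}\operatorname{tr}X\,(\det X)^{-1/n}$ is Kaporin's functional. The geometrically decreasing local quantities $\eta_i^{(k)}$ and their maximum $\eta_k$ are recalled in (3.7).

Both functionals are averages, and they allow individual eigenvalues to deteriorate. The quantity that controls all eigenvalues is $\|I-HG^{-1}\|_2$. A nontrivial bound for it is requested in [15], where only the estimate

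$$
\|I-HG^{-1}\|_2^2\le\frac{2}{\lambda_{\min}(GAG^T)}\sum_{i=1}^n\Bigl(1-\frac{h_{ii}}{g_{ii}}\Bigr) \tag{1.2}
$$

is obtained [15, (3.16)]. This estimate demands ever more accurate local solutions as a mesh is refined.

Subsequent work has dealt with post-filtration [10], other iterative constructions [6], the optimality of exact factors in the Kullback–Leibler and Kaporin senses [8, 13], and direct spectral optimization of the entries [3]. Dropping and rounding errors have been analyzed for nonfactorized approximate inverses [4, 7] and for incomplete factorizations [14]. We are not aware of an improvement of (1.2) that removes its dependence on the global problem.

This paper upgrades (1.1) to a statement about the whole spectrum. Let $A$ have unit diagonal, and let the pattern have at most $m$ off-diagonal positions per column. Let $\mu\in(0,1]$ bound from below the eigenvalues of the comparison matrices of the local systems. For every SPD H-matrix, and more generally under condition (2.3) below, we prove that

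$$
\|I-H^{(k)}G^{-1}\|_2\le8\left(\frac{m(4+\ln m)}{\mu}\,\eta_k\right)^{1/2}. \tag{1.3}
$$

The ordering and the pattern are arbitrary, and the algorithm of [15] is unchanged. For an arbitrary SPD matrix, we show that adding a small multiple of $I$ to $H^{(k)T}H^{(k)}$ gives a condition number at most slightly larger than that of $GAG^T$. The accuracy required for this depends only on $m$, the local eigenvalues, and $\lambda_{\max}(A)$.

The main step, a bound on $G^{-1}$ in terms of local quantities, is made in Sec. 2. The convergence theorems are proved in Sec. 3. In Sec. 4 we show that (1.3) is sharp up to an absolute factor, including the logarithm, and that it does not extend to all SPD matrices. Exact arithmetic is assumed throughout.

## 2. Stability of exact FSAI preconditioners

Let $A$ be SPD with unit diagonal. This is no restriction, since a symmetric diagonal scaling of $A$ changes none of $GAG^T$, $HAH^T$, and $HG^{-1}$. All parameters below refer to the scaled matrix.

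Moduli and the sign $\le$ are understood entrywise, and $\preceq$ is the Loewner order. We write $\|\cdot\|=\|\cdot\|_2$ and $\|x\|_C^2=x^TCx$. Rows of triangular matrices are written as column vectors.

The pattern is given by sets $J_i\subseteq\{1,\dots,i-1\}$. We let $m\ge1$ be such that every index belongs to at most $m$ of them. For a matrix $C$, put $C_i=C[J_i,J_i]$. Vectors indexed by $J_i$ are extended by zeros, and terms corresponding to empty sets $J_i$ are omitted. The orthogonal projector that annihilates the components in $J_i$ is denoted by $\Pi_i$.

With $b_i=-A[J_i,i]$, the FSAI preconditioner is $G=D_G\widetilde G$, where the rows of $\widetilde G$ and the diagonal matrix $D_G$ are

$$
\tilde g_i=e_i+A_i^{-1}b_i,\qquad D_G=\operatorname{diag}(g_{ii}),\qquad g_{ii}=\|\tilde g_i\|_A^{-1}. \tag{2.1}
$$

The vector $\tilde g_i$ minimizes the $A$-norm among the vectors $e_i+v$ with $v$ supported on $J_i$. Hence $g_{ii}\ge1$.

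Put $P=I-A$, and let $\bar A=I-|P|$ be the comparison matrix of $A$. For $0<\mu\le1$, define

$$
\tau=\frac{4+\ln m}{\mu},\qquad \sigma=\frac1{4\tau},\qquad \nu=\frac1{32\tau}. \tag{2.2}
$$

In this section we assume that

$$
\bar A_i\succeq\mu I\quad\text{for all } i,\qquad \bar A\succeq-\nu I. \tag{2.3}
$$

The matrix $A$ is an H-matrix precisely when $\bar A$ is positive definite. Thus every H-matrix satisfies (2.3), for every pattern, with $\mu=\min_i\lambda_{\min}(\bar A_i)$. For a Stieltjes matrix, $\bar A=A$.

By the Perron–Frobenius theorem, (2.3) implies

$$
\|P_i\|\le\||P_i|\|\le1-\mu,\qquad \||P|\|\le1+\nu. \tag{2.4}
$$

In particular, $A_i\succeq\mu I$, and the Neumann series gives

$$
|(A_i+tI)^{-1}|\le(\bar A_i+tI)^{-1},\qquad t\ge0. \tag{2.5}
$$

We will compare $\widetilde G$ with the corresponding factor of a shifted matrix. A shift $\sigma$ provides a stability margin of order $\sqrt\sigma$ while moving the factor only by order $\sigma$, so part of the margin survives when the shift is removed. Put $B=A+\sigma I$ and $\bar B=\bar A+\sigma I$, and let $U$ and $\bar U$ have the rows

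$$
u_i=e_i+v_i,\quad v_i=B_i^{-1}b_i;\qquad \bar u_i=e_i+\bar v_i,\quad \bar v_i=\bar B_i^{-1}|b_i|.
$$

By (2.5), $|v_i|\le\bar v_i$. The first lemma is a variant of the comparison argument for H-matrices that goes back to [11].

**Lemma 2.1.** *Under (2.3), for every $x\in\mathbb R^n$,*

$$
\|U^Tx\|_B^2\ge(\sigma-\nu)\,\bigl\|\bar U^T|x|\bigr\|^2 .
$$

*Proof.* The vector $Bu_i$ vanishes on $J_i$, whence $Bu_i=(1+\sigma)e_i-\Pi_iPu_i$. Since $U$ is unit lower triangular,

$$
UBU^T=(1+\sigma)I-Q,\qquad Q_{ij}=Q_{ji}=u_j^T\Pi_iPu_i\quad(j\le i).
$$

In the same way, $\bar U\bar B\bar U^T=(1+\sigma)I-\bar Q$, where $\bar Q_{ij}=\bar u_j^T\Pi_i|P|\bar u_i\ge|Q_{ij}|$ for $j\le i$. Therefore

$$
x^TUBU^Tx\ge|x|^T\bar U\bar B\bar U^T|x|,
$$

and it remains to use $\bar B\succeq(\sigma-\nu)I$. □

The next lemma estimates a sum of local solutions. The overlap of the sets $J_i$ enters only through $\ln m$.

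**Lemma 2.2.** *Assume (2.3). Let $f_i$ be vectors supported on $J_i$, and put $f=\sum_i|f_i|$ and $\varphi=\sum_iA_i^{-1}f_i$. Then*

$$
\|\varphi\|_B^2\le1.1\,\tau\|f\|^2 .
$$

*Proof.* Set $\varphi_i=A_i^{-1}f_i$, $\bar\varphi_i=\bar A_i^{-1}|f_i|$, and $\bar\varphi=\sum_i\bar\varphi_i$. By (2.5), $|\varphi_i|\le\bar\varphi_i$. We have

$$
\bar\varphi=\sum_{t\ge0}\psi_t,\qquad \psi_t=\sum_i|P_i|^t|f_i| .
$$

Since $0\le\psi_t\le|P|^tf$, (2.4) gives $\|\psi_t\|\le(1+\nu)^t\|f\|$. On the other hand, at most $m$ terms contribute to any component of $\psi_t$. Therefore

$$
\|\psi_t\|^2\le m(1-\mu)^{2t}\sum_i\|f_i\|^2\le m(1-\mu)^{2t}\|f\|^2 .
$$

Let $t_0=\lceil(\ln m)/(2\mu)\rceil$. Then $t_0\le(2+\ln m)/(2\mu)$, $\nu(t_0-1)\le1/64$, and $\sqrt m(1-\mu)^{t_0}\le1$. Using the first estimate for $t<t_0$ and the second for $t\ge t_0$, we obtain

$$
\|\bar\varphi\|\le\bigl(e^{1/64}t_0+\mu^{-1}\bigr)\|f\|\le\tfrac12e^{1/64}\tau\|f\|\le0.51\,\tau\|f\|. \tag{2.6}
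$$

Next, $A\varphi_i=f_i-\Pi_iP\varphi_i$ and $\bar A\bar\varphi_i=|f_i|-\Pi_i|P|\bar\varphi_i$. Consequently,

$$
|A\varphi_i|\le|f_i|+\Pi_i|P|\bar\varphi_i=2|f_i|-\bar A\bar\varphi_i .
$$

Summation over $i$ gives $|A\varphi|\le2f-\bar A\bar\varphi$. Thus, by (2.3),

$$
\varphi^TB\varphi\le2\bar\varphi^Tf-\bar\varphi^T\bar A\bar\varphi+\sigma\|\bar\varphi\|^2
\le2\|\bar\varphi\|\,\|f\|+(\nu+\sigma)\|\bar\varphi\|^2 .
$$

The result follows from (2.6), because $1.02+\frac9{32}(0.51)^2<1.1$. □

**Theorem 2.1.** *If the SPD matrix $A$ and the pattern satisfy (2.3), then*

$$
\widetilde G\,(A+\sigma I)\,\widetilde G^T\succeq\frac1{25\tau}\,I. \tag{2.7}
$$

*Proof.* Since $A_i^{-1}-B_i^{-1}=\sigma A_i^{-1}B_i^{-1}$, we have $\tilde g_i=u_i+\sigma A_i^{-1}v_i$. Hence, for every $x$,

$$
\widetilde G^Tx=U^Tx+\sigma\varphi,\qquad \varphi=\sum_iA_i^{-1}(x_iv_i).
$$

Put $y=\bar U^T|x|=|x|+\sum_i|x_i|\bar v_i$. Then $y\ge|x|$ and $y\ge\sum_i|x_iv_i|$. Lemmas 2.1 and 2.2 give

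$$
\|\widetilde G^Tx\|_B\ge\bigl(\sqrt{\sigma-\nu}-\sigma\sqrt{1.1\,\tau}\bigr)\|y\|
=\Bigl(\sqrt{\tfrac7{32}}-\tfrac14\sqrt{1.1}\Bigr)\frac{\|y\|}{\sqrt\tau}\ge\frac{\|x\|}{5\sqrt\tau}.\qquad\square
$$

**Remark 2.1.** We have $\|B\|\le2+\nu+\sigma<2.08$ and $D_G\succeq I$, so (2.7) implies $\|G^{-1}\|^2\le52\tau$. Thus, under (2.3), the FSAI factor stays away from singularity however small $\lambda_{\min}(GAG^T)$ may be.

## 3. Spectral bounds for approximate FSAI preconditioners

As in [15], an *approximate FSAI preconditioner* is a matrix $H=D_H\widetilde H$ of the following form. The $i$th row $\tilde h_i$ of $\widetilde H$ is $e_i$ plus an arbitrary vector supported on $J_i$, and $D_H=\operatorname{diag}(h_{ii})$ with $h_{ii}=\|\tilde h_i\|_A^{-1}$.

The vector $\tilde g_i-\tilde h_i$ is $A$-orthogonal to $\tilde g_i$. This gives the identity [15, Lemma 3.2]

$$
h_{ii}^{-2}-g_{ii}^{-2}=\|\tilde g_i-\tilde h_i\|_A^2. \tag{3.1}
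$$

We measure the inexactness of $H$ by

$$
\delta_i=1-\frac{h_{ii}^2}{g_{ii}^2}\in[0,1),\qquad \Delta=\max_j\sum_{i:\,j\in J_i}\delta_i .
$$

Clearly, $\max_i\delta_i\le\Delta\le m\max_i\delta_i$. Also, $\delta_i$ is at most twice the $i$th term of the sum in (1.2).

Let $\Theta=D_HD_G^{-1}$, and let $F$ have the rows $f_i=h_{ii}(\tilde g_i-\tilde h_i)$. Then $f_i$ is supported on $J_i$, $\|f_i\|_A^2=\delta_i$, and

$$
H=\Theta G-F,\qquad I-HG^{-1}=(I-\Theta)+F\widetilde G^{-1}D_G^{-1}. \tag{3.2}
$$

**Lemma 3.1.** *Let $C=\sum_\alpha c_\alpha c_\alpha^T$, where each vector $c_\alpha$ has at most $w$ nonzero components. If $\|f_i\|_C^2\le\gamma\delta_i$ for all $i$, then $\|F^Tz\|_C^2\le w\gamma\Delta\|z\|^2$ for all $z$.*

*Proof.* Rows with $\delta_i=0$ vanish and may be omitted. The sum of $\delta_i$ over those $i$ for which $J_i$ meets the support of $c_\alpha$ is at most $w\Delta$. By the Cauchy–Schwarz inequality,

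$$
(c_\alpha^TF^Tz)^2\le w\Delta\sum_iz_i^2\,(c_\alpha^Tf_i)^2/\delta_i .
$$

Summing over $\alpha$ completes the proof. □

The following theorem answers the question raised in [15] for matrices satisfying (2.3). In comparison with (1.2), the sum over all rows is replaced by a sum over one column of the pattern, and $1/\lambda_{\min}(GAG^T)$ is replaced by the local quantity $\tau$. Eigenvalues are always numbered nonincreasingly.

**Theorem 3.1.** *Assume (2.3), which holds in particular for every SPD H-matrix. Then every approximate FSAI preconditioner $H$ satisfies*

$$
\|I-HG^{-1}\|\le8\sqrt{\tau\Delta}. \tag{3.3}
$$

*If $8\sqrt{\tau\Delta}\le\varepsilon<1$, then*

$$
(1-\varepsilon)^2\lambda_j(GAG^T)\le\lambda_j(HAH^T)\le(1+\varepsilon)^2\lambda_j(GAG^T),\qquad j=1,\dots,n. \tag{3.4}
$$

*Proof.* We use the fact that the H-matrix $B=(b_{jl})$ has factor width at most two [2]. Explicitly, $\bar B$ is a Stieltjes matrix, so $\omega=\bar B^{-1}\mathbf 1$ is a positive vector. A comparison of entries shows that

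$$
B=\sum_{j<l}|b_{jl}|\,\omega_j\omega_l\,c_{jl}c_{jl}^T+\sum_j\omega_j^{-1}e_je_j^T,\qquad
c_{jl}=\frac{e_j}{\omega_j}+\operatorname{sgn}(b_{jl})\frac{e_l}{\omega_l}.
$$

Since $A_i\succeq\mu I$ and $\sigma/\mu\le1/16$, we have $\|f_i\|_B^2\le\frac{17}{16}\delta_i$. Apply Theorem 2.1 to the vector $\widetilde G^{-T}F^Tz$, and then Lemma 3.1 with $C=B$ and $w=2$. This gives

$$
\|\widetilde G^{-T}F^Tz\|^2\le25\tau\|F^Tz\|_B^2\le\tfrac{425}8\,\tau\Delta\|z\|^2 .
$$

Hence $\|F\widetilde G^{-1}\|\le7.3\sqrt{\tau\Delta}$. Further, $\|D_G^{-1}\|\le1$, and, since $\tau\ge4$,

$$
\|I-\Theta\|\le\max_i\delta_i\le\sqrt\Delta\le\tfrac12\sqrt{\tau\Delta}.
$$

Now (3.3) follows from (3.2). The singular values of $HG^{-1}$ then lie in $[1-\varepsilon,1+\varepsilon]$, which yields (3.4), as in [15, Theorem 3.1]. □

Without (2.3), the matrix $G$ may be nearly singular, and small errors may be strongly amplified. This can be prevented by a diagonal term, in the spirit of the compensations and shifts used for incomplete factorizations [1, 12]. Here the term is added to the approximate inverse rather than to $A$, and it costs $O(n)$ operations per application.

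**Theorem 3.2.** *Let $A$ be any SPD matrix with unit diagonal. Let $0<\mu_0\le1$ be such that $A_i\succeq\mu_0I$ for all $i$, and let $\Lambda\ge\lambda_{\max}(A)$. If $0<\varepsilon<1$ and $\Delta\le\varepsilon^2\mu_0/\Lambda$, then the preconditioner $K=H^TH+(\varepsilon/\Lambda)I$ satisfies*

$$
(1-\varepsilon)\lambda_j(GAG^T)\le\lambda_j(KA)\le(1+\varepsilon)\lambda_j(GAG^T)+3\varepsilon,\qquad j=1,\dots,n. \tag{3.5}
$$

*Consequently, with $\operatorname{cond}=\lambda_{\max}/\lambda_{\min}$,*

$$
\frac{\operatorname{cond}(KA)}{\operatorname{cond}(GAG^T)}\le\frac{1+4\varepsilon}{1-\varepsilon},\qquad
\frac{\beta(KA)}{\beta(GAG^T)}\le\frac{1+4\varepsilon}{1-\varepsilon}. \tag{3.6}
$$

*Proof.* Lemma 3.1 with $C=I$, $w=1$, and $\gamma=1/\mu_0$ gives $\|F\|^2\le\varepsilon^2/\Lambda$. Since $\Lambda\ge1$, we also have $\delta_i\le\varepsilon^2$, so that $(1-\varepsilon^2)I\preceq\Theta^2\preceq I$. By (3.2), for every $x$,

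$$
(1-\varepsilon^2)\|Gx\|^2\le\|Hx+Fx\|^2\le(1+\varepsilon)\|Hx\|^2+(1+\varepsilon^{-1})\|Fx\|^2\le(1+\varepsilon)\,x^TKx .
$$

Similarly,

$$
\|Hx\|^2\le(1+\varepsilon)\|Gx\|^2+(1+\varepsilon)\frac\varepsilon\Lambda\|x\|^2 .
$$

Because $\Lambda^{-1}I\preceq A^{-1}$, these inequalities imply

$$
(1-\varepsilon)G^TG\preceq K\preceq(1+\varepsilon)G^TG+3\varepsilon A^{-1}.
$$

This proves (3.5). The matrix $GAG^T$ has unit diagonal, so its trace is $n$ and its largest eigenvalue is at least 1. Hence (3.6) follows. □

We now turn to the iterative construction. Let $H^{(k)}$ be obtained by $k$ PCG steps on the systems with matrices $A_i$ and right-hand sides $b_i$. The SPD local preconditioners $M_i$ and the initial guesses are arbitrary. Put $\varkappa_i=\operatorname{cond}(M_i^{-1}A_i)$ and $\varkappa=\max_i\varkappa_i$. The quantities in (1.1) are

$$
\eta_i^{(k)}=4g_{ii}^2\Bigl(\frac{\sqrt{\varkappa_i}-1}{\sqrt{\varkappa_i}+1}\Bigr)^{2k}\|\tilde g_i-\tilde h_i^{(0)}\|_A^2,\qquad \eta_k=\max_i\eta_i^{(k)}. \tag{3.7}
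$$

The next statement is the spectral counterpart of [15, Theorems 3.2 and 3.4].

**Theorem 3.3.** *Let $A$ be SPD with unit diagonal, let the pattern be arbitrary, and let $0<\varepsilon<1$.*

*(a) Under (2.3),*

$$
\|I-H^{(k)}G^{-1}\|\le8\sqrt{m\tau\eta_k}.
$$

*In particular, $H^{(k)}$ satisfies (3.4) whenever*

$$
k\ge\frac{\sqrt\varkappa}4\ln\frac{64\,m\tau\eta_0}{\varepsilon^2}.
$$

*(b) Without (2.3), let $\mu_0$ and $\Lambda$ be as in Theorem 3.2. Then $K=H^{(k)T}H^{(k)}+(\varepsilon/\Lambda)I$ satisfies (3.5) and (3.6) whenever $m\Lambda\eta_k\le\varepsilon^2\mu_0$. In particular, this holds for*

$$
k\ge\frac{\sqrt\varkappa}4\ln\frac{m\Lambda\eta_0}{\mu_0\,\varepsilon^2}.
$$

*Proof.* By (3.1), the inequality $h_{ii}^{(k)}\le g_{ii}$, and the standard PCG error bound,

$$
\delta_i^{(k)}\le g_{ii}^2\|\tilde g_i-\tilde h_i^{(k)}\|_A^2\le\eta_i^{(k)} .
$$

Thus $\Delta\le m\eta_k$. Moreover, $\eta_k\le\eta_0e^{-4k/\sqrt\varkappa}$. It remains to apply Theorems 3.1 and 3.2. □

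For zero initial guesses, (3.1) gives $\eta_0=4\max_i(g_{ii}^2-1)$, which is again a local quantity. The theorem also justifies the stopping criterion proposed in [15, (4.1)].

**Corollary 3.1.** *Suppose that $(h_{ii}^{(k+1)}-h_{ii}^{(k)})/h_{ii}^{(k)}\le\mathrm{tol}$ for all $i$. Then both $H^{(k)}$ and $H^{(k+1)}$ satisfy $\Delta\le2m\varkappa\,\mathrm{tol}$. Hence (3.4) holds for them under (2.3) if*

$$
\mathrm{tol}\le\frac{\varepsilon^2}{128\,m\tau\varkappa},
$$

*and (3.5)–(3.6) hold for any SPD matrix if $\mathrm{tol}\le\varepsilon^2\mu_0/(2m\Lambda\varkappa)$.*

*Proof.* Fix $i$ and put $E_k=\|\tilde g_i-\tilde h_i^{(k)}\|_A^2$. A PCG step is at least as good as a preconditioned steepest-descent step from the same point. Therefore

$$
E_{k+1}\le\Bigl(\frac{\varkappa_i-1}{\varkappa_i+1}\Bigr)^2E_k\le(1-\varkappa_i^{-1})E_k .
$$

Using (3.1), we obtain

$$
\delta_i^{(k+1)}\le\delta_i^{(k)}\le\varkappa_i\bigl(h_{ii}^{(k)}\bigr)^2(E_k-E_{k+1})
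=\varkappa_i\Bigl[1-\bigl(h_{ii}^{(k)}/h_{ii}^{(k+1)}\bigr)^2\Bigr]\le2\varkappa_i\,\mathrm{tol}.
$$

Now apply Theorems 3.1 and 3.2. □

**Example 3.1.** Let $A$ be the scaled $(2d+1)$-point Dirichlet Laplacian on a cubic grid with $n$ nodes, in any ordering and with $d$ fixed. Let $J_i$ consist of the earlier nodes within $\ell_\infty$-distance $r\ge1$ from node $i$. The set $J_i\cup\{i\}$ lies in a cube with $2r+1$ nodes per side. The scaled Laplacian of this cube has the smallest eigenvalue $1-\cos\frac\pi{2r+2}\ge(r+1)^{-2}$. We may therefore take

$$
m=(2r+1)^d,\qquad \mu=(r+1)^{-2}.
$$

Also $g_{ii}^2\le1/\mu$, and $\varkappa\le2/\mu$ for $M_i=I$. Thus $O(r\ln(2r/\varepsilon))$ local CG steps from zero reproduce every eigenvalue in the sense of (3.4), on any grid.

For fixed $r$, Theorem 3.1 accepts row errors $\delta_i$ that are independent of $n$. In contrast, $\lambda_{\min}(GAG^T)\le\|G\|^2\lambda_{\min}(A)=O(n^{-2/d})$, so (1.2) requires their mean to be $O(\varepsilon^2n^{-1-2/d})$.

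## 4. Sharpness of the results

We will twice use the following observation. If $\|A\|\le2$ and $\|x\|\ge\zeta\|Hx\|$ for some $x\ne0$, then

$$
\operatorname{cond}(HAH^T)\ge\zeta^2/2. \tag{4.1}
$$

Indeed, $\lambda_{\min}(HAH^T)\le2\sigma_{\min}^2(H)\le2\zeta^{-2}$, whereas $\lambda_{\max}(HAH^T)\ge1$.

The first theorem shows that only the absolute constants in Theorem 3.1 and in the norm bound of Theorem 3.3(a) can be improved. Once $\tau\Delta$ exceeds an absolute constant, the condition number can grow exponentially with $n$.

**Theorem 4.1.** *Let $m\ge4$ be a power of two, let $0<\mu\le1/2$, and define $\tau$ by (2.2).*

*(a) For all $0<\delta<1$ and $p\ge2$, there are a Stieltjes matrix $A$ of order $3mp/2$, a pattern satisfying (2.3) with these $m$ and $\mu$, and an approximate FSAI preconditioner $H$ with $\max_i\delta_i=\delta$ and $\Delta=m\delta$, such that*

$$
\|I-HG^{-1}\|\ge\frac{\sqrt{\tau\Delta}}{60},\qquad
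\operatorname{cond}(HAH^T)\ge\frac12\Bigl(\frac{\tau\Delta}{3600}\Bigr)^{p-1},
$$

*whereas $\operatorname{cond}(GAG^T)$ does not depend on $p$.*

*(b) For all $k\ge1$ and $\varkappa>1$, there are a Stieltjes matrix and a pattern satisfying (2.3) with these $m$ and $\mu$, local preconditioners with $\max_i\varkappa_i=\varkappa$, and initial guesses such that*

$$
\|I-H^{(k)}G^{-1}\|\ge\frac{\sqrt{m\tau\eta_k}}{135}>0 .
$$

*Proof.* Write $m=2N$ with $N=2^d$. Let $W$ be the adjacency matrix of the $d$-dimensional hypercube divided by $d$. Set

$$
\vartheta=\frac d{d+1},\qquad Z=(1-2\mu)I+2\mu\vartheta W,\qquad \gamma=\Bigl(\frac\mu{2(d+1)}\Bigr)^{1/2},
$$

$$
A_*=\begin{bmatrix}I&-Z&-\gamma I\\-Z&I&-\gamma I\\-\gamma I&-\gamma I&I\end{bmatrix}.
$$

We call the first $2N$ indices *inner* and the last $N$ indices *outer*. The matrix $Z$ is nonnegative, with row sums $1-4\gamma^2$. Hence the inner block has the smallest eigenvalue $4\gamma^2$, and the Schur complement of the outer block is $\succeq2\gamma^2I$. Thus $A_*$ is a Stieltjes matrix. We take for $A$ a direct sum of copies of $A_*$. Then $\|A\|\le2$.

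*The outer rows.* Let $r=\lfloor d/16\rfloor$. For the outer index corresponding to a vertex $v$, let $V$ be the Hamming ball of radius $r$ about $v$. Its pattern set consists of both inner copies of $V$ in the same summand $A_*$. An inner index then belongs to at most $N$ pattern sets.

Let $W_V$ and $Z_V$ be the principal submatrices on $V$. We have $dW_V=X+X^T$, where $X$ records the edges directed away from $v$. The row sums of $X$ are at most $d$, and its column sums are at most $r$. Therefore $\|W_V\|\le2\sqrt{r/d}\le1/2$ and $\|Z_V\|\le1-\mu$. Hence the local matrix is $\succeq\mu I$.

On each copy of $V$, the local solution equals

$$
\gamma(I-Z_V)^{-1}e_v=\frac\gamma{2\mu}\sum_{t\ge0}\vartheta^tW_V^te_v .
$$

Denote the sum of its components by $s$. By symmetry, $s$ does not depend on $v$. A walk of length at most $r$ from $v$ stays in $V$. Since $r+1\ge(d+1)/16$ and $\vartheta^r\ge15/16$, we obtain

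$$
s\ge\frac\gamma{2\mu}(r+1)\vartheta^r\ge\frac{15\,\gamma(d+1)}{512\,\mu}.
$$

Together with $\tau\le2.7(d+1)/\mu$, this gives

$$
2s^2\ge\Bigl(\frac{15}{512}\Bigr)^2\frac{d+1}\mu\ge\frac\tau{3600}. \tag{4.2}
$$

*The inner rows.* Their pattern sets will consist of outer indices of earlier summands, and each outer index will be used by the $m$ inner rows of at most one summand. For such rows, $A_i=I$ and $b_i=0$. Thus $\tilde g_i=e_i$ and $g_{ii}=1$, and (2.3) holds. The matrix $GAG^T$ is a direct sum of equal blocks, so its condition number does not depend on their number.

Suppose that all $m$ inner rows of some summand have the same error vector $f_i=f$, constant on the outer indices of each earlier summand. Note that $\|f\|^2=\delta_i$. If $f$ has the value $c$ in a given summand, then the $2N$ inner components of $f^T\widetilde G^{-1}$ in this summand add up to $-2sNc$. The sum of their squares is therefore at least $2s^2Nc^2$. Restrict (3.2) to these $m$ rows and to the inner columns of the earlier summands. By (4.2), we obtain

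$$
\|I-HG^{-1}\|^2\ge2s^2m\|f\|^2\ge\frac{m\tau\delta_i}{3600}. \tag{4.3}
$$

(a) Take $p$ summands. The inner rows of the first summand have empty pattern sets. For an inner row of summand $t\ge2$, let $J_i$ be the set of outer indices of summand $t-1$, and put

$$
\tilde h_i=e_i-a\mathbf 1_{J_i},\qquad a>0,\quad Na^2=\frac\delta{1-\delta}.
$$

Keep all other rows exact. The inexact rows have $\delta_i=\delta$, so $\Delta=m\delta$, and (4.3) gives the first bound.

Put $\xi=2sNa$. Then $\xi^2\ge2s^2m\delta\ge\tau\Delta/3600$. In summand $t$, let $x$ equal $(-\xi)^{t-1}$ at the inner indices and $-2s(-\xi)^{t-1}$ at the outer ones. Then $Hx$ is the indicator vector of the inner indices of the first summand. Thus $\|x\|\ge\xi^{p-1}\|Hx\|$, and (4.1) gives the second bound.

(b) Take $k+2$ summands. For the inner rows of the last one, let $J_i$ contain all outer indices of the first $k+1$ summands. The other inner rows have empty pattern sets. The outer rows are started at their exact values and use $M_i=A_i$.

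For the last $m$ inner rows, let $M_i^{-1}$ multiply the components in summand $t$ by $\theta_t$. Here $\theta_1,\dots,\theta_{k+1}$ are the extremal points of the Chebyshev polynomial $T_k$ transferred to $[1,\varkappa]$. Vectors that are constant on each summand form an invariant subspace of $M_i^{-1}$. By [5], for a given spectrum and a given $k$, some initial error attains the minimax polynomial bound for CG. For the present spectrum, this bound is

$$
1\Big/T_k\Bigl(\frac{\varkappa+1}{\varkappa-1}\Bigr)\ge\Bigl(\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}\Bigr)^k .
$$

Choose such an initial error in the invariant subspace, use it for all $m$ rows, and scale it so that $0<\eta_k\le1$. Then $\|\tilde g_i-\tilde h_i^{(k)}\|_A^2\ge\eta_k/4$. By (3.1), $\delta_i^{(k)}\ge\eta_k/(4+\eta_k)\ge\eta_k/5$. The claim follows from (4.3), since $60\sqrt5<135$. □

The second theorem shows that the condition $\bar A\succeq-\nu I$ cannot simply be dropped from (2.3). Likewise, the diagonal term cannot be dropped from Theorem 3.2. The failure occurs for ordinary CG iterates on well-conditioned matrices.

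**Theorem 4.2.** *For every $k\ge1$, there are $\xi>1$ and a sequence of SPD matrices with unit diagonal and patterns, indexed by $p\ge2$ and of order $O(kp)$, with the following properties.*

*(i) $\operatorname{cond}A\le19$, $m=10$, and $\bar A_i\succeq\frac12I$ for all $i$.*

*(ii) $\operatorname{cond}(GAG^T)$ is bounded independently of $p$.*

*(iii) After $k$ unpreconditioned local CG steps from zero, $\operatorname{cond}(H^{(k)}AH^{(k)T})\ge\frac12\xi^{2(p-1)}$.*

*Proof.* Let $Y$ be the Kronecker square of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. It is a symmetric $\pm1$ matrix of order 16, with $\|Y\|=4$ and with ten positive entries in each row and column.

Take $p$ groups of 16 *main* indices. On them, let $A$ be block tridiagonal, with identity diagonal blocks and off-diagonal blocks $\alpha Y/10$, where $0<\alpha\le1$. The spectrum of this part lies in $[0.2,1.8]$.

To each main index $i$ outside the first group, attach $2k$ auxiliary indices of its own. Number all auxiliary indices before the main ones. The diagonal block of the $2k$ indices is

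$$
C=\bigoplus_{j=1}^k\begin{bmatrix}1&t_j\\t_j&1\end{bmatrix},\qquad t_1=-\tfrac12,\qquad t_j=\frac j{2k}\quad(2\le j\le k).
$$

Each of them is coupled to $i$ by the entry $1/(10\sqrt{2k})$ and to no other index outside this block. These couplings form a matrix of norm $0.1$, so the spectrum of $A$ lies in $[0.1,1.9]$.

Let $J_i$ consist of the auxiliary indices of $i$ and of the ten indices $j$ of the preceding group with $a_{ij}>0$. All other pattern sets are empty. Then $A_i=C\oplus I_{10}$, and (i) holds.

For $\alpha<1$, the main block of $\widetilde G$ has the form $I-\alpha R$, where $R$ is nonnegative with row and column sums at most 1. Its inverse has norm at most $(1-\alpha)^{-1}$. The only other nontrivial block of $\widetilde G$ has rows with disjoint supports and norms at most $0.2$. Finally, $1\le g_{ii}^2\le10$. Thus $G$ and $G^{-1}$ are bounded independently of $p$, which gives (ii) for every fixed $\alpha<1$.

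The vector $b_i$ has nonzero components in exactly $k+1$ eigenspaces of $A_i$. The corresponding eigenvalues are

$$
1+t_1<1<1+t_2<\dots<1+t_k .
$$

Let $\pi$ be the residual polynomial of the $k$th CG step, so that $\pi(0)=1$. It is the same for all main rows outside the first group, and it depends continuously on $\alpha$. It is an orthogonal polynomial of degree $k$ for a positive measure on the above $k+1$ points. Hence it has one simple zero in each of the $k$ gaps between them, and $\pi(1)<0$. Applying this at $\alpha=1$ and using continuity, we can fix $\alpha<1$ such that

$$
\xi=\alpha\bigl(1-\pi(1)\bigr)>1 .
$$

The ten main off-diagonal entries of $\tilde g_i$ equal $-\alpha/10$, so those of $\tilde h_i^{(k)}$ equal $-\xi/10$. Let $x$ vanish at the auxiliary indices and equal $\xi^{t-1}$ on group $t$. Then $H^{(k)}x$ is the indicator vector of the first group, and (iii) follows from (4.1). □

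## 5. Conclusions and final remarks

For H-matrices, and more generally under (2.3), the accuracy with which an FSAI preconditioner must be computed is a local matter. Row errors $\delta_i\le\varepsilon^2\mu/\bigl(64\,m(4+\ln m)\bigr)$ preserve every eigenvalue within the factors $(1\pm\varepsilon)^2$. Row errors of order $\mu/(m\ln m)$, with a sufficiently large absolute constant, can already make the condition number exponential in $n$. Theorems 3.1 and 3.2 do not depend on how $\widetilde H$ is produced, so they also cover dropping small entries before the final scaling.

For general SPD matrices, no number of local CG steps depending only on $m$, $\mu$, and $\operatorname{cond}A$ protects the condition number of the uncorrected preconditioner. The diagonal correction restores such a guarantee. The corrected preconditioner is no longer a product of two triangular factors, and its small eigenvalues are matched to those of $GAG^T$ only from below.

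The absolute constants have not been optimized, and on small problems (1.2) may give the smaller numerical value. The gain is that the new bounds do not deteriorate as the problem grows.
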